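\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hinf}{{\mathcal{H}_\infty}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\title{On balanced truncation of coherent generator models\\ and the sign parameters that preserve passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
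The aggregate frequency response of coherent generators with first-order turbines is an arrowhead system for which the balanced truncation error is known exactly. We show that every standard (unweighted) balanced truncation of such a model is again a generator model. Its inertia, damping and droop coefficients are positive, and the turbine time constants of consecutive orders interlace. We then determine, for strictly proper single-input, single-output systems with distinct Hankel singular values, all patterns of sign parameters for which balanced truncation always preserves passivity. Among the patterns of passive systems there are only two possibilities: the retained signs are all positive, or the pattern is $(+,-,\dots,-)$, that of the generator models. Finally, we prove that the truncation errors of a generator model decay at a Zolotarev rate that depends only on the ratio of its extreme time constants, and that this bound is optimal within a factor of four.
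\end{abstract}

\section{Introduction}\label{sec:intro}

Balanced truncation~\cite{Moore} reduces a stable linear system to a smaller stable one, with an $\Hinf$ error of at most twice the sum of the discarded Hankel singular values~\cite{Enns,Glover}. Reiter, Damm, Embree and Gugercin~\cite{RDEG} proved that this bound is an equality for single-input, single-output (SISO) systems whose discarded \emph{sign parameters} agree; see also~\cite{OR}. Their motivating example is the aggregate model of a group of coherent generators,
\begin{equation}\label{eq:gen}
G(s)=\frac{1}{ms+d+\sum_{i=1}^{n-1}\dfrac{\rho_i}{\tau_is+1}},
\end{equation}
with inertia $m$, damping $d$, droop coefficients $\rho_i$ and turbine time constants $\tau_i$. From its arrowhead realization they showed that its sign parameters are $(+,-,\dots,-)$. The error is therefore known exactly at every order.

We ask what kind of system the reduced model is. Does it again describe a group of generators? If so, is that a consequence of the signs, and which other signs give such a guarantee?

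The first question has practical content. Min, Paganini and Mallada~\cite{MPM} found in experiments with frequency-weighted balancing that reducing~\eqref{eq:gen} as a whole is more accurate than reducing only the turbine sum. They interpret the result as an equivalent machine whenever the recovered constants happen to be positive, which they check on examples. General theory gives no reason to expect this, since balanced truncation need not even preserve passivity~\cite{PDS}. It does so for state-space symmetric systems~\cite{LST} and RC circuits~\cite{RS}, and it takes discrete-time Hankel $k$-positive systems to sums of first-order lags at orders up to $k$~\cite{GDS}. In these results the reduced model has real poles, whereas~\eqref{eq:gen} can oscillate with arbitrarily light damping. Positive real balancing preserves passivity in general~\cite{DP,PDS}, and has been combined with sign structure to recover second-order models~\cite{DRV}. It uses different Gramians, however, so the error formula above does not apply to it.

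We prove three results, all for standard, unweighted balanced truncation.

First, the class~\eqref{eq:gen} is closed under balanced truncation (Theorem~\ref{thm:closure}). Each discarded state removes one turbine, lowers the inertia and the total droop, and raises the damping. The new time constants strictly interlace the old ones.

Second, this behavior is exceptional. Consider passive, strictly proper SISO systems with distinct Hankel singular values and a given sign pattern. All of them have a passive truncation of order $r$ if and only if the first $r$ signs are positive or the pattern is $(+,-,\dots,-)$ (Theorem~\ref{thm:signs}). The first alternative is the classical case of a state-space symmetric reduced model, so the pattern found in~\cite{RDEG} is the only other one.

Third, the truncation errors $e_r$ of~\eqref{eq:gen} satisfy $e_{r+k}\le Z_ke_r$ for $r\ge1$, where $Z_k$ is the Zolotarev number of an interval containing the time constants (Corollary~\ref{cor:error}). The usual decay estimates for Gramians involve the poles of the system or a spectral set around them~\cite{Penzl,BES,BT}. Here the rate is governed by the \emph{zeros}, and it is independent of the inertia, the damping, the droop coefficients and the number of generators. It cannot be improved by more than a factor of four (Proposition~\ref{prop:sharp}).

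Section~\ref{sec:prelim} recalls the canonical balanced form and rewrites it in terms of a Cauchy matrix. Sections~\ref{sec:closure}, \ref{sec:signs} and~\ref{sec:decay} prove the three results in turn, and Section~\ref{sec:conc} gives our conclusions.

\section{Balanced truncation and sign parameters}\label{sec:prelim}

Throughout, a \emph{system} is a real, strictly proper, scalar rational function $G$ with all poles in the open left half-plane. Its order $n$ is the degree of its monic denominator $D$ in lowest terms. It is \emph{passive} if $\re G(\ii\omega)\ge0$ for all real $\omega$, or equivalently $\re G\geq0$ in the closed right half-plane.

If $h$ is the impulse response, the Hankel operator $\Gamma$ on $L^2(0,\infty)$ with kernel $h(t+t')$ is self-adjoint and has rank $n$. Its nonzero eigenvalues are those of the cross Gramian. We write them as
\[
\lambda_i=s_i\sigma_i,\qquad \sigma_1\ge\dots\ge\sigma_n>0,\quad s_i\in\{\pm1\}.
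\]
The $\sigma_i$ are the Hankel singular values and the $s_i$ are the sign parameters. They satisfy the trace formula~\cite[Sec.~5.4]{Antoulas}
\begin{equation}\label{eq:trace}
G(0)=2(\lambda_1+\dots+\lambda_n).
\end{equation}
We call $G$ \emph{simple} if its Hankel singular values are distinct.

\subsection{The canonical form}

By Ober's parametrization~\cite{Ober}, \cite[eq.~(7.24)]{Antoulas}, a simple system has a balanced realization
\[
A_{ij}=\frac{-\gamma_i\gamma_j}{s_is_j\sigma_i+\sigma_j},\qquad b_i=\gamma_i,\qquad c_i=s_i\gamma_i,\qquad \gamma_i>0.
\]
Conversely, every choice of distinct $\sigma_i>0$, signs $s_i$ and $\gamma_i>0$ gives a stable, minimal, balanced realization. Put $w_i=s_i\gamma_i^2$. The change of basis $\diag(s_i\gamma_i)$ gives
\begin{equation}\label{eq:cauchy}
G(s)=\one^\top(sW^{-1}+C)^{-1}\one,\qquad W=\diag(w_i),\qquad C_{ij}=\frac1{\lambda_i+\lambda_j},
\end{equation}
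where $\one$ is the vector of ones, and $D(s)=\det(sI+WC)$.

Thus a simple system is the same thing as a finite set of \emph{pairs} $(\lambda_i,w_i)$ with $\lambda_iw_i>0$ and distinct $|\lambda_i|$. Its balanced truncation $G_r$ of order $r$ consists of the $r$ pairs with the largest $|\lambda_i|$. Among simple systems of a fixed order the pairs depend continuously on $G$, because $w_i=c\Pi_ib$ in any minimal realization, where $\Pi_i$ is the spectral projector of the cross Gramian for $\lambda_i$. Expanding~\eqref{eq:cauchy} at infinity gives
\begin{equation}\label{eq:markov}
\lim_{s\to\infty}sG(s)=\one^\top w,\qquad \lim_{\omega\to\infty}\omega^2\re G(\ii\omega)=w^\top Cw .
\end{equation}

The next lemma is the familiar Schur complement factorization of the truncation error (cf.~\cite{Enns}) in these coordinates.

\begin{lemma}\label{lem:add}
Let $G$ be simple, and let the simple system $G^+$, with denominator $D^+$, be obtained by adding one pair $(\lambda,w_0)$. With $v_i=1/(\lambda+\lambda_i)$, set
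\[
\varphi_\lambda(s)=1-v^\top(sW^{-1}+C)^{-1}\one,\qquad \psi_\lambda(s)=v^\top(sW^{-1}+C)^{-1}v .
\]
Then
\begin{equation}\label{eq:add}
G^+-G=\frac{\varphi_\lambda^2}{s/w_0+1/(2\lambda)-\psi_\lambda}=\frac{w_0\,(D\varphi_\lambda)^2}{D\,D^+}.
\end{equation}
If $|\lambda|<\min_i|\lambda_i|$, all zeros of the polynomial $D\varphi_\lambda$ lie in the open right half-plane. Moreover, $\varphi_0(s)=\pm D(-s)/D(s)$.
\end{lemma}

\begin{proof}
Block elimination in~\eqref{eq:cauchy} gives the first equality. Its denominator is a Schur complement, equal to $D^+/(w_0D)$, which gives the second. The $(i,j)$ entry of $C-\one v^\top$ is $(\lambda-\lambda_i)C_{ij}/(\lambda+\lambda_j)$. Hence
\[
\varphi_\lambda(s)=\frac{\det(sW^{-1}+C-\one v^\top)}{\det(sW^{-1}+C)}=\frac{\det(sI-W'C)}{D(s)},\qquad W'=\diag\Big(w_i\frac{\lambda_i-\lambda}{\lambda_i+\lambda}\Big).
\]
If $|\lambda|<\min_i|\lambda_i|$, the entries of $W'$ have the signs of the $\lambda_i$. They then define a simple system, so $-W'C$ is stable. For $\lambda=0$ we have $W'=W$.
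\end{proof}

\subsection{Generator models}

\begin{definition}
A \emph{generator model} of order $n$ is a function~\eqref{eq:gen} with $m>0$, $d\ge0$, $\rho_i>0$ and $0<\tau_1<\dots<\tau_{n-1}$. If $n=1$ we require $d>0$. Its \emph{total droop} is $\rho=\sum_i\rho_i$.
\end{definition}

With $a_i=1/\tau_i$ and $g_i^2=\rho_i/\tau_i$ we have
\begin{equation}\label{eq:inverse}
\frac1{G(s)}=ms+d+\sum_{i=1}^{n-1}\frac{g_i^2}{s+a_i}.
\end{equation}
This has positive real part in the closed right half-plane, so a generator model is a passive system of order $n$. It is also the impedance of a capacitor in parallel with a resistor and $n-1$ series RL branches. We use the following result.

\begin{theorem}[{\cite[Thm.~3.1 and Cor.~5.2]{RDEG}}]\label{thm:rdeg}
A generator model is simple and has sign parameters $(+,-,\dots,-)$. For $1\le r\le n$,
\[
e_r:=\|G-G_r\|_\Hinf=2(\sigma_{r+1}+\dots+\sigma_n).
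\]
\end{theorem}

The corollary in~\cite{RDEG} is stated for $d>0$. Its proof uses this only to obtain $G(0)>0$, which also holds when $d=0$.

\section{Truncations of generator models}\label{sec:closure}

We first recognize generator models from their pairs.

\begin{proposition}\label{prop:char}
A simple system with sign parameters $(+,-,\dots,-)$ is a generator model if and only if
\begin{equation}\label{eq:three}
\lambda_1+\dots+\lambda_n>0,\qquad \one^\top w>0,\qquad w^\top Cw\ge0 .
\end{equation}
In that case
\begin{equation}\label{eq:md}
m=\frac1{\one^\top w},\qquad d=\frac{w^\top Cw}{(\one^\top w)^2}.
\end{equation}
Furthermore, the forms $-C$ and $-W^{-1}$ are positive definite on $\one^\perp=\{x\in\R^n:\one^\top x=0\}$, and the numbers $1/\tau_i$ are the eigenvalues of the first relative to the second on this subspace.
\end{proposition}

\begin{proof}
A generator model has $G(0)>0$ and $G(s)=1/(ms)-d/(ms)^2+O(s^{-3})$. By~\eqref{eq:trace} and~\eqref{eq:markov}, it satisfies~\eqref{eq:three} and~\eqref{eq:md}.

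Conversely, assume~\eqref{eq:three}. By stability, $sW^{-1}+C$ is nonsingular for all $s\ge0$. So $C$ has the inertia of $W^{-1}$: one positive and $n-1$ negative eigenvalues. Suppose a symmetric matrix $B$ has this inertia and $\one^\top B^{-1}\one>0$. Then the form $B$ is positive at $B^{-1}\one$, so it is negative definite on the $B$-orthogonal complement of that vector, which is $\one^\perp$. This applies to $B=W^{-1}$ because $\one^\top w>0$, and to $B=C$ because $\one^\top C^{-1}\one=G(0)>0$.

We can therefore choose a basis $v_1,\dots,v_{n-1}$ of $\one^\perp$ with
\[
v_i^\top W^{-1}v_j=-\delta_{ij},\qquad v_i^\top Cv_j=-a_i\delta_{ij},\qquad a_i>0.
\]
Put $v_0=w/(\one^\top w)$, $V=[v_0,\dots,v_{n-1}]$ and $g_i=v_0^\top Cv_i$, and define $m$ and $d$ by~\eqref{eq:md}. Since $W^{-1}v_0=m\one$,
\[
V^\top(sW^{-1}+C)V=\begin{bmatrix}ms+d&g^\top\\ g&-\diag(s+a_i)\end{bmatrix},\qquad V^\top\one=(1,0,\dots,0)^\top .
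\]
This arrowhead form gives~\eqref{eq:inverse}. As $G$ has order $n$, the $g_i$ are nonzero and the $a_i$ are distinct. If $n=1$, then $d=1/(2\sigma_1)>0$.
\end{proof}

\begin{theorem}\label{thm:closure}
Let $G$ be a generator model of order $n$. For $1\le r\le n$, the balanced truncation $G_r$ is a generator model of order $r$. Mark its parameters with the superscript $(r)$. Then, for $1\le r<n$,
\[
m^{(r)}<m^{(r+1)},\qquad d^{(r)}>d^{(r+1)},\qquad \rho^{(r)}<\rho^{(r+1)},
\]
and
\[
\tau^{(r+1)}_i<\tau^{(r)}_i<\tau^{(r+1)}_{i+1},\qquad i=1,\dots,r-1.
\]
\end{theorem}

\begin{proof}
For the signs $(+,-,\dots,-)$, the three quantities in~\eqref{eq:three} are
\begin{equation}\label{eq:explicit}
\sigma_1-\sum_{j\ge2}\sigma_j,\qquad \gamma_1^2-\sum_{j\ge2}\gamma_j^2,\qquad
\frac{\gamma_1^4}{2\sigma_1}-\sum_{j\ge2}\frac{2\gamma_1^2\gamma_j^2}{\sigma_1-\sigma_j}-\sum_{j,k\ge2}\frac{\gamma_j^2\gamma_k^2}{\sigma_j+\sigma_k}.
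\end{equation}
Each increases strictly when a pair with index $j\geq2$ is deleted. By Theorem~\ref{thm:rdeg} and Proposition~\ref{prop:char}, every $G_r$ is a generator model, and $m^{(r)}<m^{(r+1)}$.

For the damping, take the pairs of $G_{r+1}$ and let $w_{r+1}$ increase to $0$. Along this path $0<\one^\top w\le\gamma_1^2$, and the expression for $d$ in~\eqref{eq:md} moves from $d^{(r+1)}$ to $d^{(r)}$ with derivative
\[
\frac{\partial d}{\partial w_{r+1}}=\frac{2\big((Cw)_{r+1}-d\,\one^\top w\big)}{(\one^\top w)^2}.
\]
With $T=\sum_{j=2}^{r+1}\gamma_j^2$, formula~\eqref{eq:explicit} gives $2\sigma_1\,w^\top Cw\le\gamma_1^4-4\gamma_1^2T\le(\gamma_1^2-T)^2$. Thus $d\le1/(2\sigma_1)$, and
\[
(Cw)_{r+1}=\frac{\gamma_1^2}{\sigma_1-\sigma_{r+1}}+\sum_{j=2}^{r+1}\frac{\gamma_j^2}{\sigma_j+\sigma_{r+1}}>\frac{\gamma_1^2}{2\sigma_1}\ge d\,\one^\top w .
\]
The derivative is positive, so $d^{(r)}>d^{(r+1)}$. Since $\rho^{(r)}=1/G_r(0)-d^{(r)}$ and $G_r(0)>G_{r+1}(0)>0$, we also get $\rho^{(r)}<\rho^{(r+1)}$.

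Appending a zero coordinate embeds $\one^\perp\subset\R^r$ as a hyperplane in $\one^\perp\subset\R^{r+1}$, and the forms $C$ and $W^{-1}$ of $G_{r+1}$ restrict to those of $G_r$. By Proposition~\ref{prop:char} and Cauchy's interlacing theorem, the time constants interlace weakly. If one of them, $\tau$, were shared, then $G_r$ and $G_{r+1}$ would both vanish at $-1/\tau$, where their denominators are nonzero. Then~\eqref{eq:add} would give $D\varphi_\lambda$ a negative zero, contrary to Lemma~\ref{lem:add}.
\end{proof}

\begin{remark}
Singular perturbation balancing has the same error as balanced truncation for these models~\cite[Thm.~3.2]{RDEG}, but it always destroys their passivity. For $1\le r<n$ its feedthrough term is the static gain of the discarded subsystem. By~\eqref{eq:trace}, this is $-2(\sigma_{r+1}+\dots+\sigma_n)<0$.
\end{remark}

\begin{example}\label{ex:power}
The model in~\cite[Ex.~5.1]{RDEG} has $m=0.044$, $d=0.038$, total droop $0.074$, and four time constants between $5.01$ and $7.79$. The rounded values reported there are $\sigma_1=11.63$, $\sigma_2=7.13$, $\gamma_1=4.801$ and $\gamma_2=0.555$. By Proposition~\ref{prop:char}, $G_1$ is a machine without a turbine, with $m^{(1)}\approx0.0434$ and $d^{(1)}\approx0.0430$. The model $G_2$ has one turbine, with droop coefficient about $0.073$ and time constant about $6.8$.
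\end{example}

\section{Sign parameters that preserve passivity}\label{sec:signs}

The preservation of passivity in Theorem~\ref{thm:closure} came from the signs of the terms in~\eqref{eq:explicit}. We now find all sign patterns that give such a guarantee.

\begin{theorem}\label{thm:signs}
Let $1\le r<n$, and let $(s_1,\dots,s_n)$ be the sign parameters of at least one passive simple system. Then $G_r$ is passive for every passive simple system $G$ with these sign parameters if and only if
\begin{enumerate}
\item[(i)] $s_1=\dots=s_r=+1$, or
\item[(ii)] $s_1=+1$ and $s_2=\dots=s_n=-1$.
\end{enumerate}
\end{theorem}

To prove necessity we construct five counterexamples of orders three and four, and then insert the remaining states.

\subsection{Two ways to add a state}

For a system $G$ put
\[
P_G(\omega)=(1+\omega^2)\re G(\ii\omega),
\]
which extends continuously to $[0,\infty]$. We call $G$ \emph{strictly passive} if $P_G>0$ on $[0,\infty]$. For strictly proper fractions with a stable monic denominator of fixed degree, $P_G$ depends continuously on the coefficients, uniformly on $[0,\infty]$. In particular, strict passivity survives small changes of the pairs.

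The first lemma adds a slow state with a prescribed Hankel eigenvalue.

\begin{lemma}\label{lem:slow}
In Lemma~\ref{lem:add}, fix $G$ and $\lambda$ and let $w_0\to0$. Then $G^+(\ii\omega)\to G(\ii\omega)$ for every $\omega\neq0$. If $G$ is strictly passive and $G(0)+2\lambda>0$, then $G^+$ is strictly passive for all sufficiently small $|w_0|$.
\end{lemma}

\begin{proof}
Write $E=G^+-G=w_0\varphi_\lambda^2/(s+w_0J)$ with $J=1/(2\lambda)-\psi_\lambda$. The functions $\varphi_\lambda$ and $J$ do not depend on $w_0$, and they are bounded and Lipschitz on the imaginary axis. The number $\alpha=w_0J(0)=D^+(0)/D(0)$ is positive and tends to $0$. By~\eqref{eq:trace}, $E(0)=2\lambda$. Since $|s|\le|s+\alpha|$ on the imaginary axis, we have there
\[
s+w_0J(s)=(s+\alpha)(1+O(w_0)),\qquad w_0\varphi_\lambda(s)^2=2\lambda\alpha+O(|w_0s|).
\]
Hence $E(s)=2\lambda\alpha/(s+\alpha)+O(w_0)$ uniformly on the axis, which proves the first claim.

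For the second, choose $\delta\in(0,1)$ such that $\re G(\ii\omega)+\min(2\lambda,0)>0$ on $[0,\delta]$. The real part of $\alpha/(\ii\omega+\alpha)$ lies in $[0,1]$, so $P_{G^+}>0$ on $[0,\delta]$ for small $|w_0|$. For $\omega\ge\delta$ we have $\varphi_\lambda(\ii\omega)=1+O(1/\omega)$, and so $E(\ii\omega)=w_0/(\ii\omega)+O(w_0/\omega^2)$. Thus $P_E\to0$ uniformly on $[\delta,\infty]$.
\end{proof}

The second lemma adds a state with a small Hankel eigenvalue to a system on the boundary of the passive set.

\begin{lemma}\label{lem:small}
Let $F$ be a passive simple system with denominator $D$ and at least one real pole. Suppose that $P_F$ has exactly one zero $\omega_0$ in $[0,\infty]$. Put $\Theta(s)=D(-s)/D(s)$, and suppose that $\chi\in\{\pm1\}$ and $\alpha>0$ satisfy
\begin{equation}\label{eq:test}
\chi\,P_{E_0}(\omega_0)>0,\qquad\text{where}\quad E_0(s)=\frac{\alpha\,\Theta(s)^2}{s+\alpha}.
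\end{equation}
Then there are strictly passive simple systems that cease to be passive when their last pair is deleted, and whose Hankel eigenvalues are as follows. The last has sign $\chi$ and is arbitrarily small. The others are arbitrarily close to those of $F$.
\end{lemma}

\begin{proof}
Add the pair $(\lambda,2\lambda\alpha)$ to $F$, where $\lambda$ has sign $\chi$. By~\eqref{eq:add}, the result is
\[
F^+=F+2\lambda E_\lambda,\qquad E_\lambda=\frac{\alpha\varphi_\lambda^2}{s+\alpha-2\lambda\alpha\psi_\lambda}.
\]
Multiply the numerator and denominator of $E_\lambda$ by $D^2$. The resulting coefficients are continuous at $\lambda=0$, where the denominator is $(s+\alpha)D^2$ and $\varphi_0^2=\Theta^2$. So $P_{E_\lambda}\to P_{E_0}$ uniformly. For small $|\lambda|$, therefore, $\lambda P_{E_\lambda}>0$ on a fixed neighborhood of $\omega_0$. Outside that neighborhood $P_F$ has a positive lower bound. Hence $F^+$ is strictly passive for small $|\lambda|$.

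Fix such a $\lambda$, let $-p$ be a real pole of $F$, and replace $F$ by $F_t=F-t/(s+p)$. For small $t>0$ the system $F_t$ is simple, has the same order, and has pairs close to those of $F$. Adding $(\lambda,2\lambda\alpha)$ to it still gives a strictly passive system. But $P_{F_t}(\omega_0)<0$, so $F_t$ is not passive.
\end{proof}

\subsection{Five counterexamples of low order}

\begin{lemma}\label{lem:cores}
For each of the sign patterns
\[
(+,-\mid+),\quad(+,+,-\mid-),\quad(+,-,+\mid-),\quad(-,+,+\mid+),\quad(-,+,+\mid-)
\]
there is a strictly passive simple system whose truncation at the bar is not passive. For the first three, $\sigma_2/\sigma_1$ can be arbitrarily small. For the last two, $\sigma_4$ can be arbitrarily small while $\lambda_1+\lambda_2+\lambda_3>1/2$.
\end{lemma}

\begin{proof}
In each case we give a system $F$ to which Lemma~\ref{lem:small} applies.

\emph{First pattern.} For small $\varepsilon>0$ let
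\[
F(s)=\frac1{s+\varepsilon}-\frac{\varepsilon}{s+1},\qquad P_F(\omega)=\frac{\varepsilon(1-\varepsilon^2)}{\omega^2+\varepsilon^2},
\]
so that $\omega_0=\infty$. The Hankel operator has rank two and is the difference of positive rank-one operators of norms $1/(2\varepsilon)$ and $\varepsilon/2$. Hence the signs are $(+,-)$, and $\sigma_2/\sigma_1\to0$ as $\varepsilon\to0$. From $\Theta^2=1-4(1+\varepsilon)/s+O(s^{-2})$ we get $P_{E_0}(\infty)=\alpha^2+4(1+\varepsilon)\alpha$. So~\eqref{eq:test} holds with $\chi=+1$.

\emph{Second and third patterns.} Let $x_0\in\{4,1/4\}$ and expand
\begin{equation}\label{eq:pf}
\frac{(x-x_0)^2}{(x+\varepsilon^2)(x^2-x+1)}=\frac{c_\varepsilon}{x+\varepsilon^2}+\frac{p_\varepsilon x+q_\varepsilon}{x^2-x+1}.
\end{equation}
As $\varepsilon\to0$, $(c_\varepsilon,p_\varepsilon,q_\varepsilon)\to(x_0^2,\,1-x_0^2,\,x_0^2-2x_0)$. Put
\[
F(s)=\frac{c_\varepsilon}{\varepsilon(s+\varepsilon)}+R_\varepsilon(s),\qquad R_\varepsilon(s)=\frac{(p_\varepsilon+q_\varepsilon)s+q_\varepsilon}{s^2+s+1}.
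\]
Then $\re F(\ii\omega)$ equals~\eqref{eq:pf} at $x=\omega^2$, so $P_F$ vanishes only at $\omega_0=\sqrt{x_0}$.

Let $\Gamma_\varepsilon$ be the Hankel operator of $R_\varepsilon$. The limit $R_0$ has two nonreal poles, so the kernel of $\Gamma_0$ is $\re\big(f(t)f(t')\big)$ for a multiple $f$ of a complex exponential. Its two nonzero eigenvalues therefore have opposite signs. Their sum is $q_0/2$, which is positive for $x_0=4$ and negative for $x_0=1/4$.

The Hankel operator of $F$ is $\mu\,u\otimes u+\Gamma_\varepsilon$, where $\mu=c_\varepsilon/(2\varepsilon^2)\to\infty$ and $u(t)=\sqrt{2\varepsilon}\,e^{-\varepsilon t}$. The unit vectors $u$ tend weakly to zero, so $\|\Gamma_\varepsilon u\|\to0$. Replacing $\Gamma_\varepsilon$ by its compression to $u^\perp$ thus changes the operator by $o(1)$ and makes it block diagonal. It follows that the three Hankel eigenvalues of $F$ are $\mu$ and those of $R_0$, up to $o(1)$. For small $\varepsilon$ the signs are $(+,+,-)$ if $x_0=4$ and $(+,-,+)$ if $x_0=1/4$, and $\sigma_2/\sigma_1\to0$.

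At $s=\ii\omega_0$ the polynomial $s^2+s+1$ equals $-3+2\ii$ or $(3+2\ii)/4$. In both cases $\re\Theta(\ii\omega_0)^2\to-119/169$. So~\eqref{eq:test} holds with $\chi=-1$ for small $\varepsilon$ and large $\alpha$.

\emph{Last two patterns.} Let
\[
F=5-3z-4z^2+4z^3,\qquad z=\frac{1-s}{1+s}.
\]
This function vanishes at $z=-1$, so it is strictly proper. In the Laguerre basis $\sqrt2\,z^k/(1+s)$, $k\geq0$, its Hankel operator has the nonzero block
\[
\begin{bmatrix}-3&-4&4\\-4&4&0\\4&0&0\end{bmatrix},
\]
with characteristic polynomial $\lambda^3-\lambda^2-44\lambda+64$. This polynomial changes sign on $(-7,-6.5)$, $(6,6.5)$ and $(1,2)$. So the signs are $(-,+,+)$, and the eigenvalues sum to $1$.

On the imaginary axis $z=e^{-\ii\theta}$ with $\omega=\tan(\theta/2)$, and $P_F=2(4\cos\theta-3)^2$. The only zero has $\cos\theta_0=3/4$, so $\pi/6<\theta_0<\pi/4$. Hence $\Theta(\ii\omega_0)^2=e^{-6\ii\theta_0}$ lies in the open second quadrant. The argument of $\alpha/(\alpha+\ii\omega_0)$ takes every value in $(-\pi/2,0)$. So~\eqref{eq:test} can be met for either sign $\chi$.
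\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
In case (i) the matrix $C$ of $G_r$ is positive definite, and $\re G_r(\ii\omega)=x^*Cx\geq0$ for $x=(\ii\omega W^{-1}+C)^{-1}\one$. In case (ii), passivity of $G$ makes the three quantities~\eqref{eq:explicit} nonnegative, by~\eqref{eq:trace} and~\eqref{eq:markov}. They become positive on truncation. By Proposition~\ref{prop:char}, $G_r$ is a generator model and hence passive.

Now assume that both (i) and (ii) fail, and put $S_k=s_1+\dots+s_k$. If $S_k\le0$ for all $k\le r$, then $S_1=-1$, and summation by parts gives
\[
\tfrac12G_r(0)=\sum_{k<r}S_k(\sigma_k-\sigma_{k+1})+S_r\sigma_r<0 .
\]
Every passive simple system with these signs is then a counterexample.

Otherwise we take a system from Lemma~\ref{lem:cores} and assign its pairs to positions in $\{1,\dots,n\}$ with the right signs, so that only its last pair has a position beyond $r$. We then choose values $\sigma_i$ for the other positions such that
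\begin{equation}\label{eq:goal}
\sigma_1>\dots>\sigma_n>0,\qquad s_1\sigma_1+\dots+s_n\sigma_n>0 .
\end{equation}

Suppose first that $s_1=+1$. As (i) fails, $s_j=-1$ for some $j\le r$. As (ii) fails, $s_k=+1$ for some $k\ge2$. If $k$ can be taken larger than $r$, place the first pattern at the positions $1,j,k$. If not, then $s_{r+1}=-1$, and the positions $1,j,k,r+1$, in increasing order, carry the second or third pattern. Choose the system so that the ratio of its second to its first Hankel singular value is below $1/n$. We can then fill the other positions with $\sigma_1/n>\sigma_2>\dots>\sigma_n>0$, which gives~\eqref{eq:goal}.

Suppose next that $s_1=-1$, and let $k\le r$ be the first index with $S_k=1$. Then $k\ge3$, $s_{k-1}=s_k=+1$, and the possibly empty sum $s_2+\dots+s_{k-2}$ is zero. The positions $1,k-1,k,r+1$ carry one of the last two patterns. Take $\sigma_2,\dots,\sigma_{k-2}$ nearly equal to each other, and take $\sigma_{k+1},\dots,\sigma_n$ small, as Lemma~\ref{lem:cores} permits. Since $-\sigma_1+\sigma_{k-1}+\sigma_k>1/2$, we again obtain~\eqref{eq:goal}.

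Finally, add the missing pairs $(s_i\sigma_i,w_i)$ one at a time, those with positive sign first. The static gain starts positive, increases, and then decreases to a value that is positive by~\eqref{eq:goal}. So it is positive at every step, and Lemma~\ref{lem:slow} keeps the system strictly passive if each new $|w_i|$ is small enough. Initially, the subsystem formed by the positions up to $r$ has negative real part at some frequency $\omega_*\in(0,\infty)$. By the first claim of Lemma~\ref{lem:slow}, applied to this subsystem, that also persists for small $|w_i|$. We end with a passive $G$ that has the prescribed signs and $\re G_r(\ii\omega_*)<0$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:char}, the passive simple systems in case (ii) with $G(0)\ne0$ are exactly the generator models. (The inequality $\one^\top w>0$ is automatic, since $\one^\top w=\pi^{-1}\int_\R\re G(\ii\omega)\,d\omega$.) So the second alternative in Theorem~\ref{thm:signs} singles out the physical class~\eqref{eq:gen}, apart from systems with zero static gain.
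\end{remark}

\section{Error bounds from the time constants}\label{sec:decay}

Theorem~\ref{thm:rdeg} expresses the error through the Hankel singular values. We now bound it by the physical parameters. For $\kappa>1$ let $Z_0=1$ and
\[
Z_k=\min_{b_1,\dots,b_k>0}\ \max_{1\le x\le\kappa}\ \prod_{l=1}^k\Big(\frac{x-b_l}{x+b_l}\Big)^2 .
\]
This is the classical Zolotarev number of the intervals $[-\kappa,-1]$ and $[1,\kappa]$. It does not change when the interval is rescaled. By~\cite[Sec.~3]{BT},
\begin{equation}\label{eq:zolo}
Z_1=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad Z_k\le4\eta^k\le4\exp\Big(-\frac{\pi^2k}{\log4\kappa}\Big),
\end{equation}
where $\eta>0$ and $\eta^2$ is the nome of the elliptic modulus $Z_1$.

\subsection{Decay governed by the zeros}

For a state-space symmetric system with poles in $[-\kappa,-1]$, the inequality $\sigma_{j+k}\le Z_k\sigma_j$ follows from~\cite[Thm.~2.1]{BT}. From the second singular value on, generator models satisfy it with the zeros in place of the poles. The zeros enter through the inverse of the Hankel operator.

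\begin{theorem}\label{thm:decay}
Let $G$ be a generator model of order $n\geq2$ with $\tau_{n-1}/\tau_1\le\kappa$. Then
\[
\sigma_{j+k}\le Z_k\,\sigma_j\qquad\text{for } j\ge2,\ k\geq0,\ j+k\le n .
\]
\end{theorem}

\begin{proof}
Identify real functions in $L^2(0,\infty)$ with their Laplace transforms. By~\eqref{eq:inverse}, the double Laplace transform of $h(t+t')$ is
\[
\frac{G(s)-G(s')}{s'-s}=G(s)G(s')\Big(m-\sum_i\frac{g_i^2}{(s+a_i)(s'+a_i)}\Big).
\]
Therefore
\begin{equation}\label{eq:hankel}
\Gamma=m\,G\otimes G-\sum_ig_i^2\,y_i\otimes y_i,\qquad y_i(s)=\frac{G(s)}{s+a_i}.
\end{equation}
The functions $G,y_1,\dots,y_{n-1}$ form a basis of $\mathcal K=\{p/D:p\in\R[s],\ \deg p<n\}$, and $\Gamma$ is invertible on $\mathcal K$.

Let $f=\xi_0G+\sum_i\xi_iy_i$, and write $f_\infty=\lim_{s\to\infty}sf(s)$. The value at infinity and the residues of $f/G$ show that $\xi_0=mf_\infty$ and $\xi_i=g_i^2f(-a_i)$. If $\Gamma u=f$, then~\eqref{eq:hankel} gives $\langle u,G\rangle=\xi_0/m$ and $\langle u,y_i\rangle=-\xi_i/g_i^2$. Hence
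\begin{equation}\label{eq:Q}
Q(f):=-\langle\Gamma^{-1}f,f\rangle=\sum_ig_i^2f(-a_i)^2-mf_\infty^2 .
\end{equation}
By Theorem~\ref{thm:rdeg}, this quadratic form on $\mathcal K$ has eigenvalues $1/\sigma_n>\dots>1/\sigma_2>-1/\sigma_1$. So $Q(f)\ge\|f\|^2/\sigma_j$ on a subspace $\mathcal U$ of dimension $n-j+1$.

Choose $b_1,\dots,b_k>0$ that attain $Z_k$ on an interval of ratio $\kappa$ containing all $a_i$. The functions $f=p/D\in\mathcal U$ for which $\prod_l(s+b_l)$ divides $p$ form a subspace of dimension at least $n-j-k+1$. For such $f$ put
\[
\tilde f(s)=f(s)\prod_l\frac{s-b_l}{s+b_l}\in\mathcal K .
\]
The map $f\mapsto\tilde f$ is a linear isometry, $\tilde f_\infty=f_\infty$, and $f(-a_i)^2\le Z_k\tilde f(-a_i)^2$. Since $Z_k\le1$, formula~\eqref{eq:Q} gives $Q(f)\le Z_kQ(\tilde f)$. Thus $Q(\tilde f)\ge\|\tilde f\|^2/(Z_k\sigma_j)$ on a subspace of dimension at least $n-j-k+1$. By the Courant--Fischer theorem, $1/\sigma_{j+k}\ge1/(Z_k\sigma_j)$.
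\end{proof}

Because the error formula is exact, the decay passes to the errors themselves.

\begin{corollary}\label{cor:error}
Let $G$ be as in Theorem~\ref{thm:decay}, and let $1\le r<n$.
\begin{enumerate}
\item[(a)] $e_{r+k}\le Z_k\,e_r$ for $0\le k\le n-r$.
\item[(b)] If $d>0$, then $e_r\le Z_{r-1}\,\dfrac{\rho}{d(d+\rho)}$.
\item[(c)] Every stable proper rational function $\widehat G$ of order at most $r$ satisfies
\[
e_r\le\Big(2\sum_{k\ge0}Z_k\Big)\|G-\widehat G\|_\Hinf\le\big(2+\tfrac12\log4\kappa\big)\|G-\widehat G\|_\Hinf .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Summing Theorem~\ref{thm:decay} over $r<j\leq n-k$ and using Theorem~\ref{thm:rdeg} gives (a). By~\eqref{eq:trace} and Theorem~\ref{thm:closure},
\[
e_1=G_1(0)-G(0)=\frac1{d^{(1)}}-\frac1{d+\rho}\le\frac1d-\frac1{d+\rho},
\]
so (b) follows from (a). For (c), we have $e_r\le2\sigma_{r+1}\sum_kZ_k$, and $\sigma_{r+1}\le\|G-\widehat G\|_\Hinf$ by~\cite{Glover}. With $c=\pi^2/\log4\kappa$, the bound~\eqref{eq:zolo} gives
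\[
\sum_{k\ge0}Z_k\le1+\int_0^\infty\min(1,4e^{-cx})\,dx=1+\frac{1+\log4}{c}\le1+\tfrac14\log4\kappa .\qedhere
\]
\end{proof}

\begin{example}
In Example~\ref{ex:power}, $\kappa=7.79/5.01$ and $Z_1\approx0.0121$. For $r=2,3,4$, part (b) gives the bounds $0.22$, $6.4\times10^{-4}$ and $2.0\times10^{-6}$, without computing a Gramian. The errors reported in~\cite{RDEG} are $0.071$, $1.7\times10^{-4}$ and $8.2\times10^{-8}$. The same bounds hold for any number of generators with this damping, total droop and range of time constants. By part (c), each of their truncations has an error within a factor $2.03$ of the best stable approximation of the same order, structured or not.
\end{example}

\subsection{Sharpness of the rate}

\begin{proposition}\label{prop:sharp}
Let $\kappa>1$ and $r,k\ge1$. The supremum of $e_{r+k}/e_r$ over all generator models of order $n>r+k$ with $\tau_{n-1}/\tau_1\le\kappa$ lies between $Z_k/4$ and $Z_k$.
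\end{proposition}

\begin{proof}
Only the lower bound remains. We use a Cauchy kernel that can be diagonalized by elliptic functions, a device familiar from the theory of $n$-widths (cf.~\cite{Osipenko}). Take the Jacobi functions with modulus $\ell=Z_1$, nome $\eta^2$ and quarter period $K$. For $u\in[-K,K]$ set
\[
a(u)=\frac{1+\sqrt\ell\sn u}{1-\sqrt\ell\sn u},\qquad \beta(u)=\frac{\sqrt2\dn u}{1-\sqrt\ell\sn u}.
\]
Then $a$ increases from $\kappa^{-1/2}$ to $\kappa^{1/2}$. The addition formulas~\cite[\S22.8]{DLMF} give
\begin{align*}
L(u,v)&:=\frac{\beta(u)\beta(v)}{a(u)+a(v)}=\frac{\dn u\dn v}{1-\ell\sn u\sn v}\\
&\phantom{:}=\tfrac12\big(\dn(u-v)+\dn(u+v)\big)+\tfrac\ell2\big(\cn(u-v)-\cn(u+v)\big).
\end{align*}
Inserting the Fourier series of $\dn$ and $\cn$~\cite[\S22.11]{DLMF}, we obtain
\[
L(u,v)=\frac\pi{2K}+\frac{2\pi}K\sum_{j\ge1}\frac{\eta^j}{1+\eta^{2j}}f_j(u)f_j(v),
\]
where $f_j(u)$ is $\cos(j\pi u/2K)$ for even $j$ and $\sin(j\pi u/2K)$ for odd $j$. These functions and the constant are orthogonal on $[-K,K]$. So the kernel $L$ has eigenvalues $\mu_j=2\pi\eta^j/(1+\eta^{2j})$, $j\ge0$, and they satisfy $\mu_{j+k}\ge\eta^k\mu_j$.

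Let $u_1,\dots,u_N$ be the midpoints of $N$ equal subintervals of $[-K,K]$, and let $L_N$ be the matrix with entries $(2K/N)L(u_i,u_j)$. As $L$ is continuous, the ordered eigenvalues of $L_N$ tend to the $\mu_j$, and its trace tends to $\sum_j\mu_j$. Consider the generator model~\eqref{eq:inverse} of order $N+1$ with
\[
m=d=1,\qquad a_i=a(u_i),\qquad g_i^2=\varepsilon\,\frac{2K}N\,\beta(u_i)^2(1+a_i)^2 .
\]
As $\varepsilon\to0$, $G\to1/(s+1)$ in $L^2$, and the sum in~\eqref{eq:hankel} is $O(\varepsilon)$. Up to $O(\varepsilon^2)$, the negative eigenvalues of $\Gamma$ are therefore those of its compression to $G^\perp$. The projection of $y_i$ onto $G^\perp$ tends to
\[
\frac{1-s}{1+s}\cdot\frac1{(1+a_i)(s+a_i)},
\]
and these limits have inner products $1/\big((1+a_i)(1+a_j)(a_i+a_j)\big)$. Hence $\sigma_2/\varepsilon,\dots,\sigma_{N+1}/\varepsilon$ tend to the eigenvalues of $L_N$. Letting first $\varepsilon\to0$ and then $N\to\infty$, we find
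\[
\frac{e_{r+k}}{e_r}\longrightarrow\frac{\sum_{j\ge r-1}\mu_{j+k}}{\sum_{j\ge r-1}\mu_j}\ge\eta^k\ge\frac{Z_k}4 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

For coherent generators with first-order turbines, standard balanced truncation returns an equivalent group of fewer generators. The inertia, damping and total droop change monotonically with the order, and the time constants stay within their original range. That range alone gives a rate of decay for the error, which is optimal within a factor of four. Among strictly proper SISO systems with distinct Hankel singular values, the sign pattern of these models is the only one that guarantees the preservation of passivity when a negative sign is retained. Our arguments use the Cauchy structure of the unweighted scalar canonical form. They do not cover the frequency-weighted truncations of~\cite{MPM} or networks with several inputs and outputs.

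\end{document}
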